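\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~~}

\begin{document}
\title{\Large\bfseries The central limit theorem for independence without direction under sub-linear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng's independence under sub-linear expectations has a direction, and extended independence was introduced to remove it. We determine which central limit theorem survives this removal. Consider any notion of independence for bounded random vectors that implies extended independence, is preserved by functions of disjoint groups of variables, and provides a spreadable sequence with each bounded marginal distribution. We prove that if the asymptotic behaviour of normalized sums of centred, independent and identically distributed vectors depends only on their marginal distribution, then the sums converge to the semi-$G$-normal law, which is a maximum of classical normal laws. Hence the $G$-normal central limit theorem fails for every such notion. We also show, with no independence assumption, that if all groupings of a bounded, centred, spreadable sequence satisfy Peng's joint central limit theorem and law of large numbers, then its marginal distribution is linear.
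\end{abstract}

\section{Introduction}

Two facts about classical independence are used all the time. Functions of disjoint groups of independent random variables are independent, however the groups are placed. And the limit law of normalized sums of independent and identically distributed (i.i.d.) random variables is determined by the distribution of one summand. In this paper we ask what these two facts imply when the expectation is only sub-linear.

We use the framework of Peng (2008, 2019). Let $C_{b,Lip}(\R^d)$ be the space of bounded Lipschitz functions, and let $C_{l,Lip}(\R^d)$ be the space of locally Lipschitz functions whose Lipschitz constants grow at most polynomially. A sub-linear expectation space $(\Omega,\mathcal H,\E)$ consists of a linear space $\mathcal H$ of real functions on $\Omega$, stable under composition with functions in $C_{l,Lip}$, and a functional $\E$ on $\mathcal H$ that is monotone, constant preserving, sub-additive and positively homogeneous. The \emph{distribution} of a random vector $X$ is the functional $\varphi\mapsto\E[\varphi(X)]$. We call $X$ \emph{centred} if $\E[\langle t,X\rangle]=0$ for all $t$. A \emph{bounded distribution} is a functional $\varphi\mapsto\sup_{\mu\in M}\int\varphi\,d\mu$, where $M$ is a nonempty family of probability measures on one compact subset of some $\R^d$. A sequence of random vectors is \emph{bounded} if all its terms take values in one compact set.

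A sequence $\{X_n,n\ge1\}$ is independent in Peng's sense if
\begin{equation}
\E[\varphi(X_1,\dots,X_{n+1})]=\E\Big[\E[\varphi(x,X_{n+1})]\big|_{x=(X_1,\dots,X_n)}\Big]\label{I1}
\end{equation}
for all $n$ and all test functions $\varphi$. Every bounded distribution is the marginal of an i.i.d.\ sequence in this sense. Let $\{(Y_n,Q_n),n\ge1\}$ be such a sequence, bounded and $\R^2$-valued, with $Y_1$ centred and with marginal distribution $F$. Peng's limit theorem (Peng, 2008; Peng, 2019, Theorem 2.4.7) gives
\begin{equation}
\lim_{n\to\infty}\E\Big[\Phi\Big(\frac1{\sqrt n}\sum_{i=1}^nY_i,\ \frac1n\sum_{i=1}^nQ_i\Big)\Big]=\Gamma_F[\Phi],\qquad\Phi\in C_{b,Lip}(\R^2),\label{I2}
\end{equation}
where $\Gamma_F$ is the $G$-distribution associated with $F$. Its first marginal is the $G$-normal law $N(0,[\underline\sigma^2,\overline\sigma^2])$, whose lower and upper variances are $\underline\sigma^2=-\E[-Y_1^2]$ and $\overline\sigma^2=\E[Y_1^2]$. This theorem is the main reason for the central place of the $G$-normal law in the theory.

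Relation \eqref{I1} depends on the order of the variables. Hu (2011) proved that, apart from the cases of linear distributions and of constants, two random variables can be independent of each other in both orders only if they are maximally distributed; see also Hu and Li (2014). Many data sets have no natural order, and Ji and Peng (2020) found that spatial white noise has to be constructed differently from temporal white noise. Zhang (2022) developed a limit theory based on the following symmetric condition, a Borel version of which appears in Chen et al.\ (2013).

\head{Definition 1.1.}{\it A bounded sequence $\{X_n,n\ge1\}$ of random vectors is extended independent if, for all $n$ and all nonnegative Lipschitz functions $\psi_1,\dots,\psi_n$,
\begin{equation}
\E\Big[\prod_{i=1}^n\psi_i(X_i)\Big]=\prod_{i=1}^n\E[\psi_i(X_i)].\label{I3}
\end{equation}}

A good deal of the theory holds without direction. Under extended independence, or the weaker extended negative dependence, Zhang (2022) obtained exponential inequalities, laws of large numbers and a law of the iterated logarithm. Wu and Wang (2023), who also regard the direction in \eqref{I1} as a drawback, added a von Bahr-Esseen type inequality, a weak law for non-identically distributed summands and complete convergence theorems. The central limit theorem is missing from this list. Condition \eqref{I3} alone cannot determine the limit, since it is satisfied both by Peng's sequences and by suprema of product measures. The latter lead to the \emph{semi-$G$-normal} law
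$$\varphi\mapsto\max_{\underline\sigma\le\sigma\le\overline\sigma}E\varphi(\sigma Z),\qquad Z\sim N(0,1),$$
studied by Li et al.\ (2021). The question is therefore whether \eqref{I3} can be strengthened, without bringing back a direction, so that the $G$-normal limit is restored, and what other limits can be obtained in this way.

To cover all possible strengthenings at once, we need two definitions. For a finite set $B=\{i_1<\dots<i_k\}$ write $X_B=(X_{i_1},\dots,X_{i_k})$.

\head{Definition 1.2.}{\it A grouping of $\{X_n,n\ge1\}$ is a sequence $\{f(X_{B_n}),n\ge1\}$, where $B_1,B_2,\dots$ are pairwise disjoint sets of a common finite size $k\ge1$ and $f$ is a vector-valued Lipschitz function. The sequence $\{X_n,n\ge1\}$ is spreadable if the distribution of $X_B$ depends only on the size of $B$.}

\medskip
Exchangeable sequences are spreadable, and so are Peng's i.i.d.\ sequences. Every grouping of a spreadable sequence is identically distributed.

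\head{Definition 1.3.}{\it A direction-free notion of independence is a class $\cI$ of bounded sequences of random vectors, each on its own sub-linear expectation space, such that

\noindent(A1) every bounded distribution is the marginal of some spreadable member of $\cI$;

\noindent(A2) every grouping of a member of $\cI$ belongs to $\cI$;

\noindent(A3) every member of $\cI$ is extended independent.}

\medskip
We prove that such a notion admits only one central limit theorem in which the limit is determined by the marginal, namely the semi-$G$-normal one.

Axiomatic descriptions of independence are known in noncommutative probability (Speicher, 1997; Muraki, 2003) and for classical measures (Bloch and Fritz, 2026). They start from a rule that computes the joint distribution from the marginals, and Hu's theorem likewise starts from the exact formula \eqref{I1}. Here no such rule is available. Two members of $\cI$ with the same marginals may have different joint distributions, and there is no dynamic programming from which to derive an equation for the limit. Instead we measure how strongly an empirical average can depend on a Gaussian fluctuation. Grouping at random allows us to apply nonlinear functions to the average. It follows that, in an extremal configuration, the average takes only the values $0$ and $1$. An exponential identity then shows that it is independent of the fluctuation.

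The main results are stated in Section 2, the lemmas are in Section 3, and the proofs are in Section 4. The letter $C$ stands for constants that do not depend on $n$, $Z$ is a classical standard normal variable or vector, $\ii=\sqrt{-1}$, and $x_+=\max(x,0)$. We write
$$S_n=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad V_n=\frac1n\sum_{i=1}^nX_iX_i^{T}.$$

\section{Main results}

For a bounded sequence $\{X_n,n\ge1\}$, let $\cP_n$ be the set of probability measures $P$ such that $E_P\varphi\le\E[\varphi(X_1,\dots,X_n)]$ for all bounded Lipschitz $\varphi$. If $X_1$ is centred, its \emph{covariance set} is the compact convex set
$$\Theta=\Big\{\int xx^T\mu(dx):\mu\in\cP_1\Big\}.$$
In dimension one, $\Theta=[\underline\sigma^2,\overline\sigma^2]$.

\head{Theorem 2.1.}{\it Let $\cI$ be a direction-free notion of independence and let $d\ge1$. Denote by $\cI_d$ the class of centred, identically distributed, $\R^d$-valued members of $\cI$. The following statements are equivalent.

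\noindent(a) For every $\varphi\in C_{b,Lip}(\R^d)$, the number $\limsup_{n\to\infty}\E[\varphi(S_n)]$ is the same for any two members of $\cI_d$ with the same marginal distribution.

\noindent(b) Every member of $\cI_d$ satisfies
\begin{equation}
\lim_{n\to\infty}\E[\varphi(S_n)]=\max_{\Sigma\in\Theta}E\varphi(\Sigma^{1/2}Z),\qquad\varphi\in C_{b,Lip}(\R^d).\label{M1}
\end{equation}}

Statement (a) assumes neither convergence nor any form of the limit, and it allows the upper limit to depend on the whole marginal distribution. Convergence, dependence on $\Theta$ alone and formula \eqref{M1} are all conclusions. For the $G$-normal law this has the following consequence.

\head{Corollary 2.1.}{\it Let $\cI$ be a direction-free notion of independence. If $S_n$ converges in distribution to $N(0,[\underline\sigma^2,\overline\sigma^2])$ for even one member of $\cI_1$ with $\underline\sigma^2<\overline\sigma^2$, then (a) fails for $d=1$. In particular, there is no direction-free notion of independence for which all members of $\cI_1$ obey the $G$-normal central limit theorem.}

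\head{Remark 2.1.}Suppose that (A3) is weakened by requiring only ``$\le$'' in \eqref{I3}. The proof still shows that (a) implies $\limsup_n\E[\varphi(S_n)]\le\max_{\Sigma\in\Theta}E\varphi(\Sigma^{1/2}Z)$, and Corollary 2.1 remains true. A notion of independence that is also defined for unbounded variables is covered through its bounded members, so Corollary 2.1 applies to it as well. We make no claim about \eqref{M1} for unbounded summands.

\medskip
Theorem 2.1 compares different sequences. The next result concerns a single sequence with an arbitrary bounded centred marginal, and it assumes no independence at all. In exchange, it uses the joint form \eqref{I2} of Peng's theorem.

\head{Theorem 2.2.}{\it Let $\{X_n,n\ge1\}$ be a bounded spreadable sequence of centred random variables. Suppose that \eqref{I2} holds for every $\R^2$-valued grouping $\{(Y_n,Q_n),n\ge1\}$ of this sequence with $Y_1$ centred, where $F$ is the distribution of $(Y_1,Q_1)$. Then the distribution of $X_1$ is linear.}

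\head{Remark 2.2.}Theorem 2.2 is an asymptotic counterpart of the theorem of Hu (2011). His result shows that formula \eqref{I1} cannot be made symmetric, and leaves open whether some other structure could give the same limit theorem without an order. Theorem 2.2 shows that the conclusion \eqref{I2} already requires one.

\medskip
Finally we give a sufficient condition for \eqref{M1} that can be checked directly.

\head{Theorem 2.3.}{\it Let $\{X_n,n\ge1\}$ be a bounded, centred, identically distributed and extended independent sequence in $\R^d$. Suppose that
\begin{equation}
\E\big[\langle t,X_i\rangle\,h(X_1,\dots,X_{i-1},X_{i+1},\dots,X_n)\big]\le0\label{M2}
\end{equation}
for all $i\le n$, all $t\in\R^d$ and all bounded Lipschitz $h$. Then \eqref{M1} holds.}

\head{Remark 2.3.}Condition \eqref{M2} holds if \eqref{I1} is true with ``$\le$'' for every ordering of the variables. This requirement corresponds to epistemic independence in the theory of imprecise probabilities; see de Cooman et al.\ (2011). A central limit theorem with a semi-$G$-normal limit, under a different assumption, is given by Li et al.\ (2021, Section 5.2).

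\head{Remark 2.4.}Both cases of Theorem 2.1 occur. Start from the sequences defined by
$$\E[\varphi(X_1,\dots,X_n)]=\sup_{\mu_1,\dots,\mu_n\in M}\int\varphi\,d(\mu_1\otimes\dots\otimes\mu_n),$$
and take all bounded sequences $\{f_n(X_{B_n})\}$ with $f_n$ Lipschitz and the $B_n$ finite and disjoint. This class satisfies (A1)--(A3). Its centred members satisfy \eqref{M2}, so (b) holds.

Now start instead from Peng's i.i.d.\ sequences. The resulting class again satisfies (A1)--(A3). For (A3), integrate out the variables in decreasing order of their indices; at each step all factors but one are nonnegative constants. By Corollary 2.1, (a) fails for this class.

\head{Remark 2.5.}Both the grouping and the absence of order in (A2) are needed. If (A2) is required only when $\max B_n<\min B_{n+1}$ for all $n$, then Peng's i.i.d.\ sequences satisfy the axioms. If it is required only for $k=1$, then their rearranged subsequences do. In both cases (a) holds and the limit is $G$-normal.

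\section{Some lemmas}

We first recall some standard consequences of the Hahn-Banach and Riesz theorems (see Peng, 2019, Chapter 1). For a bounded sequence, $\cP_n$ is convex and weakly compact, and
$$\E[\varphi(X_1,\dots,X_n)]=\max_{P\in\cP_n}E_P\varphi .$$
Every element of $\cP_n$ extends to an element of $\cP_N$ for $N>n$. Under $P\in\cP_n$ we denote the coordinates again by $X_1,\dots,X_n$.

For an identically distributed sequence, each $X_i$ has its $P$-law in $\cP_1$. Hence Lipschitz functions need only be specified on a compact set carrying the marginal distribution. We extend them to bounded Lipschitz functions without further comment. A function $f$ is called centred if $f(X_1)$ is centred, that is, if $\int f\,d\mu=0$ for all $\mu\in\cP_1$. Put
$$S_n(f)=\frac1{\sqrt n}\sum_{i=1}^nf(X_i),\qquad U_n(f)=\frac1n\sum_{i=1}^nf(X_i).$$
If $X_i$ has named components, such as $X_i=(A_i,Q_i)$, we write $S_n(A)$, $U_n(Q)$ and so on.

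The product device in the first lemma is classical; see McLeish (1974).

\head{Lemma 3.1.}Let $\{X_n,n\ge1\}$ be bounded, identically distributed and extended independent. Let $P\in\cP_n$, let $I\subset\{1,\dots,n\}$ be nonempty, and let all functions below be real and Lipschitz.

\noindent(i) If the $f_i$ are centred, then $E_P\prod_{i\in I}f_i(X_i)=0$. In particular, $E_PS_n(f)^2=E_PU_n(f^2)$ for centred $f$.

\noindent(ii) For every $q$ and $\theta\ge0$,
$$E_P\exp\Big(\theta\sum_{i\in I}\big(q(X_i)-\E[q(X_1)]\big)\Big)\le\exp\big(|I|\theta^2\|q\|_\infty^2/2\big).$$

\noindent(iii) If $f$ and $f^2-q$ are centred, then, uniformly in $P\in\cP_n$,
$$E_P\exp\big(\ii S_n(f)+U_n(q)/2\big)\to1 .$$

\noindent(iv) If $f$ and $f^2-q$ are centred and $(S,U)$ is a subsequential limit in law of $(S_n(f),U_n(q))$ under measures $P_n\in\cP_n$, then $E\exp(S-U/2)\le1$.

\noindent\textbf{Proof.}~~The polynomial $p(t)=E_P\prod_{i\in I}(1+t_if_i(X_i))$ is affine in each variable, hence harmonic. By \eqref{I3}, $p\le1=p(0)$ near the origin. So $p$ is constant, which proves (i). Part (ii) follows from \eqref{I3} and Hoeffding's lemma applied to each $\mu\in\cP_1$.

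For $z\in\{1,\ii\}$ and large $n$, we have uniformly
$$\prod_{i=1}^n\Big(1+\frac{zf(X_i)}{\sqrt n}\Big)=\exp\Big(zS_n(f)-\frac{z^2}2U_n(f^2)+O(n^{-1/2})\Big).$$
By (i), the left side has mean $1$, and $E_P(U_n(f^2)-U_n(q))^2\le C/n$. For $z=\ii$ the product is uniformly bounded, which gives (iii). For $z=1$ it is positive, and Fatou's lemma gives (iv). $\Box$

\medskip
We will use the following elementary estimates. If $|a_i|\le c$ for all $i$, then
\begin{equation}
\Big|\frac{\sum_{i\le m+r}a_i}{\sqrt{m+r}}-\frac{\sum_{i\le m}a_i}{\sqrt m}\Big|\le\frac{2cr}{\sqrt m},\qquad
\Big|\frac{\sum_{i\le m+r}a_i}{m+r}-\frac{\sum_{i\le m}a_i}{m}\Big|\le\frac{2cr}{m}.\label{L1}
\end{equation}
The next lemma allows the groups to change with the sample size.

\head{Lemma 3.2.}Let $\{X_n,n\ge1\}$ be bounded and spreadable. Let $f,q$ be real Lipschitz functions of $k$ of its terms, and let $\Phi\in C_{b,Lip}(\R^2)$. For disjoint sets $B_1,\dots,B_m$ of size $k$, put
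$$D(B_1,\dots,B_m)=\E\Big[\Phi\Big(\frac1{\sqrt m}\sum_{j=1}^mf(X_{B_j}),\ \frac1m\sum_{j=1}^mq(X_{B_j})\Big)\Big].$$
If $\limsup_mD(B_1,\dots,B_m)\le\gamma$ for every infinite sequence of disjoint sets of size $k$, then
$$\limsup_{m\to\infty}\ \sup_{B_1,\dots,B_m}D(B_1,\dots,B_m)\le\gamma .$$

\noindent\textbf{Proof.}~~Otherwise there are $\delta>0$ and families $\mathcal B_l$ of $m_l$ disjoint sets with $D(\mathcal B_l)>\gamma+\delta$ and $m_1+\dots+m_{l-1}=o(\sqrt{m_l})$. By spreadability, translating a family does not change $D$. So we may assume that different families use different indices. Concatenate them into one infinite sequence. By \eqref{L1}, the value of $D$ on its first $m_1+\dots+m_l$ sets is $D(\mathcal B_l)+o(1)$. This contradicts the assumption. $\Box$

\medskip
The following lemma turns a nonlinear function of an average into an average over groups. It is the reason for allowing interlaced groups.

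\head{Lemma 3.3.}Let $q$ be a bounded vector-valued Borel function and let $g$ be a real Lipschitz function. There is a constant $C$, depending only on $q$ and $g$, with the following property. For $n=km$ and any law $P$ of $(X_1,\dots,X_n)$, there is a partition of $\{1,\dots,n\}$ into sets $B_1,\dots,B_m$ of size $k$ such that
$$E_P\Big|\frac1m\sum_{j=1}^mg\Big(\frac1k\sum_{i\in B_j}q(X_i)\Big)-g(U_n(q))\Big|\le\frac C{\sqrt k}.$$

\noindent\textbf{Proof.}~~Choose the ordered partition uniformly at random, independently of the $X_i$. Given the $X_i$, each $B_j$ is a sample of size $k$ without replacement. The sample mean of $q$ therefore has mean $U_n(q)$ and mean square error at most $\|q\|_\infty^2/k$. So the inequality holds on average over partitions with $C=\mathrm{Lip}(g)\|q\|_\infty$, and hence for at least one partition. $\Box$

\head{Lemma 3.4.}Let $\{X_n,n\ge1\}$ be bounded, spreadable and extended independent. Suppose that $X_i$ has a centred component $\eta_i$ with values $\pm1$. Then every $P\in\cP_n$ has an extension $P'\in\cP_{2n}$ under which $\eta_{n+1},\dots,\eta_{2n}$ are independent symmetric signs, independent of $(X_1,\dots,X_n)$.

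\noindent\textbf{Proof.}~~Extend $P$ to $\tilde P\in\cP_{(L+1)n}$. For $1\le l\le L$, the $\tilde P$-law of
$$(X_1,\dots,X_n,X_{ln+1},\dots,X_{ln+n})$$
belongs to $\cP_{2n}$ by spreadability. Let $P^L\in\cP_{2n}$ be the average of these $L$ laws. For nonempty $I\subset\{1,\dots,n\}$, the products $\prod_{i\in I}\eta_{ln+i}$, $1\le l\le L$, are orthonormal under $\tilde P$ by Lemma 3.1(i). Hence, for bounded continuous $h$,
$$\Big|E_{P^L}\Big[h(X_1,\dots,X_n)\prod_{i\in I}\eta_{n+i}\Big]\Big|\le\frac{\|h\|_\infty}{\sqrt L}.$$
Any weak limit point $P'$ of $P^L$ has the required property. $\Box$

\head{Lemma 3.5.}Let $\{X_n,n\ge1\}$ be a bounded, centred, identically distributed and extended independent sequence in $\R^d$.

\noindent(i) For $\varphi\in C_{b,Lip}(\R^d)$, $\ \liminf_n\E[\varphi(S_n)]\ge\max_{\Sigma\in\Theta}E\varphi(\Sigma^{1/2}Z)$.

\noindent(ii) Relation \eqref{M1} holds if, for all $t\in\R^d$ and all Lipschitz $g$ with values in $[0,1]$,
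\begin{equation}
\sup_{P\in\cP_n}\Big|E_P\Big[\big(e^{\ii\langle t,S_n\rangle+t^TV_nt/2}-1\big)g(V_n)\Big]\Big|\to0.\label{L2}
\end{equation}

\noindent\textbf{Proof.}~~Apply Lemma 3.1(ii) to $q(x)=\ell(xx^T)$ for a countable dense set of linear functionals $\ell$, noting that $\E[q(X_1)]=\max_\Theta\ell$. It shows that, under any $P_n\in\cP_n$, every limit law of $|I|^{-1}\sum_{i\in I}X_iX_i^T$ as $|I|\to\infty$ is carried by $\Theta$.

(i) Convex combinations of exposed points are dense in $\Theta$ (Rockafellar, 1970, Section 18). So it suffices to treat $\Sigma=\sum_{l\le r}p_l\Sigma_l$, where $p_l>0$, $\sum_lp_l=1$, and $\Sigma_l$ is the unique maximizer on $\Theta$ of a linear functional $\ell_l$. Split $\{1,\dots,n\}$ into sets $I_l$ of sizes $p_ln+O(1)$, and put $q_i(x)=\ell_l(xx^T)$ for $i\in I_l$. Apply \eqref{I3} to $\psi_i=1+sq_i$, subtract $1$, divide by $s$ and let $s\downarrow0$. This gives
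$$\E\Big[\sum_{i=1}^nq_i(X_i)\Big]=\sum_{i=1}^n\E[q_i(X_i)].$$
A measure $P_n\in\cP_n$ attaining the left side satisfies $E_{P_n}X_iX_i^T=\Sigma_l$ for $i\in I_l$. Thus every limit law of $|I_l|^{-1}\sum_{i\in I_l}X_iX_i^T$ is carried by $\Theta$ and has mean $\Sigma_l$. As $\Sigma_l$ is exposed, this law is the point mass at $\Sigma_l$. Hence $V_n\to\Sigma$ in $P_n$-probability. By Lemma 3.1(iii) with $f=\langle t,\cdot\rangle$ and $q=f^2$, the $P_n$-law of $S_n$ tends to $N(0,\Sigma)$. This proves (i).

(ii) Let $P_n$ attain $\E[\varphi(S_n)]$. The laws of $(S_n,V_n)$ are tight by Lemma 3.1(i). Any limit $(S,V)$ satisfies $V\in\Theta$ and, by \eqref{L2}, $E[e^{\ii\langle t,S\rangle}\mid V]=e^{-t^TVt/2}$. Hence $E\varphi(S)\le\max_{\Sigma\in\Theta}E\varphi(\Sigma^{1/2}Z)$. Together with (i), this gives \eqref{M1}. $\Box$

\medskip
The last lemma concerns Peng's limit. Put $\tau_R(s)=\max(-R,\min(s,R))$ and
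$$\Psi_{R,L}(s,u)=\tau_R(s)u-Lu(1-u),\qquad s\in\R,\ 0\le u\le1.$$

\head{Lemma 3.6.}Let $F$ be the bounded distribution of a pair $(Y,Q)$, where $Y$ is centred, $b=\E[Y^2]>0$ and $0\le Q\le1$.

\noindent(i) Let $\nu,\mu_0,\mu_1$ be laws dominated by $F$, with $E_\nu Y^2=b$. Put $\sigma_j^2=E_{\mu_j}Y^2$ and $u_j=(E_\nu Q+E_{\mu_j}Q)/2$. Let $Z_1,Z_2$ be independent standard normal variables, and put $J=I(Z_1>0)$ and $T=(\sqrt bZ_1+\sigma_JZ_2)/\sqrt2$. Then $\Gamma_F[\Phi]\ge E\Phi(T,u_J)$ for all $\Phi\in C_{b,Lip}(\R^2)$.

\noindent(ii) For $R,L>0$ and $0<\theta<1$,
$$\Gamma_F[\Psi_{R,L}]\le\sqrt{b\theta}+\frac b{2\theta L}+\frac bR .$$

\noindent\textbf{Proof.}~~Take an i.i.d.\ sequence in Peng's sense with marginal $F$.

(i) For even $n$, draw the first $n/2$ terms independently from $\nu$. Draw the other terms independently from $\mu_1$ if $\sum_{i\le n/2}Y_i>0$, and from $\mu_0$ otherwise. By \eqref{I1}, the resulting law belongs to $\cP_n$. The classical central limit theorem and law of large numbers show that $(S_n(Y),U_n(Q))$ tends in law to $(T,u_J)$. Now use \eqref{I2}.

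(ii) By \eqref{I1}, under every $P\in\cP_n$ the $Y_i$ are martingale differences for the filtration generated by the pairs $(Y_i,Q_i)$. Write $S=S_n(Y)$ and $U=U_n(Q)$, and let $U'$ be the average of the first $\lceil\theta n\rceil$ of the $Q_i$. Then $E_PS^2\le b$ and $E_P[SU']\le\sqrt{b\lceil\theta n\rceil/n}$. Since $U'\le U/\theta$ and $1-U'\le(1-U)/\theta$, we have
$$(U-U')^2\le|U-U'|\le\min(U,1-U)/\theta\le2U(1-U)/\theta.$$
Therefore
$$E_P[S(U-U')]\le\Big(\frac{2b}\theta E_P[U(1-U)]\Big)^{1/2}\le LE_P[U(1-U)]+\frac b{2\theta L}.$$
Add the bounds for $E_P[SU']$ and $E_P[S(U-U')]$, use $|s-\tau_R(s)|\le s^2/R$, and let $n\to\infty$. $\Box$

\section{The proofs of the main results}

\noindent\textbf{Proof of Theorem 2.1.}~~Clearly (b) implies (a). Assume (a). By (A2) and the embedding $x\mapsto(x,0,\dots,0)$, statement (a) also holds in dimension one.

Call a bounded distribution of a triple $(A,Q,\varepsilon)$ of real variables \emph{admissible} if
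\begin{itemize}
\item $A$ and $A^2-1$ are centred, and $0\le Q\le1$;
\item $\varepsilon=\pm1$, and $\varepsilon h(A,Q)$ is centred for every Lipschitz $h$.
\end{itemize}
We will use the following fact about groups. Suppose that $\{(\xi_i,\varepsilon_i)\}$ is bounded, identically distributed and extended independent, and that $\varepsilon_1h(\xi_1)$ is centred for every Lipschitz $h$. Then
\begin{equation}
\varepsilon_1\cdots\varepsilon_k\,h(\xi_1,\dots,\xi_k)\ \text{ is centred for every Lipschitz }h.\label{P0}
\end{equation}
This follows from Lemma 3.1(i) when $h$ is a product of functions of the single $\xi_i$, and from the Stone-Weierstrass theorem in general.

Let $\mathcal T$ be the set of functions $\psi(x)=\alpha\cos tx+\beta\sin tx+s$ with $\alpha,\beta,s\in\R$ and $t\ne0$. The proof has four steps.

\medskip
\textbf{Step 1.} \emph{For $F$ admissible and $\psi\in\mathcal T$, the number
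$$\Lambda(F,\psi)=\limsup_{n\to\infty}\E\big[\psi(S_n(A))U_n(Q)\big]$$
is the same for all identically distributed members of $\cI$ with marginal $F$.}

Take such a member. Put $N=\varepsilon\sqrt{1+Q}$ and $W_n=1+U_n(Q)$. For real $t,u$, both $tA+uN$ and $(tA+uN)^2-t^2-u^2(1+Q)$ are centred. By Lemma 3.1(iii), uniformly in $P\in\cP_n$,
\begin{equation}
E_P\exp\big(\ii tS_n(A)+\ii uS_n(N)+u^2W_n/2\big)=e^{-t^2/2}+o(1).\label{P1}
\end{equation}
For $|u|\le1$ we have
$$\big|e^{\ii uS_n(N)}(e^{u^2W_n/2}-1)-u^2W_n/2\big|\le C|u|^3(1+|S_n(N)|),$$
and $E_PS_n(N)^2\le2$. Hence
$$E_Pe^{\ii tS_n(A)+\ii uS_n(N)}=e^{-t^2/2}-\frac{u^2}2E_P\big[e^{\ii tS_n(A)}W_n\big]+O(|u|^3)+o(1).$$
With $u=t\delta$ and small $\delta>0$, this says that $\varphi(x)=e^{\ii tx}$ satisfies
\begin{equation}
E_P\varphi(S_n(A+\delta N))=E\varphi(Z)+\frac{\delta^2}2E_P\big[\varphi''(S_n(A))W_n\big]+O(\delta^3)+o(1).\label{P2}
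\end{equation}
Here $O(\delta^3)$ is uniform in $n$ and $P$, and $o(1)$ tends to zero uniformly in $P$ for fixed $\delta$. By Lemma 3.1(i), \eqref{P2} also holds for $\varphi(x)=x^2$, with no error terms. It therefore holds for
$$\varphi(x)=-t^{-2}(\alpha\cos tx+\beta\sin tx)+sx^2/2,$$
which satisfies $\varphi''=\psi$. By \eqref{P1} with $u=0$, $E_P\psi(S_n(A))\to E\psi(Z)$ uniformly in $P$. Maximizing over $P$ and letting $n\to\infty$, we get
\begin{align*}
&\limsup_{n\to\infty}\E[\varphi(S_n(A+\delta N))]\\
&\qquad=E\varphi(Z)+\frac{\delta^2}2\Big(E\psi(Z)+\limsup_{n\to\infty}\E[\psi(S_n(A))U_n(Q)]\Big)+O(\delta^3).
\end{align*}
The sequence $\{A_n+\delta N_n\}$ belongs to $\cI_1$. By Lemma 3.1(ii), its normalized sums have uniformly bounded exponential moments, so (a) extends to our function $\varphi$ by truncation. Thus, for fixed $\varphi$, the left side depends only on $F$ and $\delta$. The upper limits on the right for two members with marginal $F$ then differ by $O(\delta)$. Letting $\delta\downarrow0$ completes Step 1.

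Define
$$\lambda(\psi)=\sup\{\Lambda(F,\psi):F\text{ admissible}\},\qquad\psi\in\mathcal T.$$
Then $|\lambda(\psi)|\le\|\psi\|_\infty$, and $s\mapsto\lambda(\psi+s)$ is convex and $1$-Lipschitz on $\R$.

\medskip
\textbf{Step 2.} \emph{For every spreadable member of $\cI$ with admissible marginal, every $\psi\in\mathcal T$ and every Lipschitz $g:[0,1]\to[0,1]$,}
\begin{equation}
\limsup_{n\to\infty}\E\big[\psi(S_n(A))\,g(U_n(Q))\big]\le\lambda(\psi).\label{P3}
\end{equation}

Fix $k$. For a set $B$ of size $k$ put
$$A^B=\frac1{\sqrt k}\sum_{i\in B}A_i,\qquad Q^B=g\Big(\frac1k\sum_{i\in B}Q_i\Big),\qquad\varepsilon^B=\prod_{i\in B}\varepsilon_i.$$
By Lemma 3.1(i) and \eqref{P0}, this triple has an admissible distribution, which does not depend on $B$. By (A2), every infinite sequence of disjoint sets of size $k$ gives an identically distributed member of $\cI$ with this marginal. Hence Step 1 and Lemma 3.2 yield
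$$\limsup_{m\to\infty}\ \sup_{B_1,\dots,B_m}\E\Big[\psi\Big(\frac1{\sqrt m}\sum_{j=1}^mA^{B_j}\Big)\frac1m\sum_{j=1}^mQ^{B_j}\Big]\le\lambda(\psi).$$
Let $n=km$ and $P\in\cP_n$, and choose the partition given by Lemma 3.3. The argument of $\psi$ is then exactly $S_n(A)$, while $m^{-1}\sum_jQ^{B_j}$ is within $C/\sqrt k$ of $g(U_n(Q))$ in $L^1(P)$. So the upper limit in \eqref{P3} along multiples of $k$ is at most $\lambda(\psi)+C/\sqrt k$, with $C$ independent of $k$. By \eqref{L1}, the same bound holds along all $n$. Let $k\to\infty$.

\medskip
\textbf{Step 3.} \emph{For every $\psi\in\mathcal T$,}
\begin{equation}
\lambda(\psi)\le(E\psi(Z))_+.\label{P4}
\end{equation}

Both sides are continuous under addition of constants to $\psi$, and a convex function on $\R$ is differentiable on a dense set. So we may assume that $s\mapsto\lambda(\psi+s)$ is differentiable at $0$.

Choose admissible $F_r$ with $\Lambda(F_r,\psi)\to\lambda(\psi)$. We enlarge $F_r$ by a fourth coordinate $J\in\{0,1\}$. Consider the distribution of $(A,Q,\varepsilon,J)$ generated by the laws
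$$\mu\otimes\mathrm{Bernoulli}(E_\mu Q),\qquad\mu\text{ dominated by }F_r.$$
Its $(A,Q,\varepsilon)$-marginal is $F_r$. Under each generating law, $J$ is independent of $A$ and has the same mean as $Q$. Therefore the four variables
\begin{equation}
AJ,\qquad(AJ)^2-Q,\qquad A(1-J),\qquad(A(1-J))^2-(1-Q)\label{P5}
\end{equation}
are centred.

By (A1), take a spreadable member of $\cI$ with this enlarged marginal. By (A2), its first three coordinates form a spreadable member of $\cI$ with marginal $F_r$. By Step 1, there are $P_n\in\cP_n$ such that $E_{P_n}[\psi(S_n(A))U_n(Q)]\to\Lambda(F_r,\psi)$ along a subsequence. The second moments of $S_n(AJ)$ and $S_n(A(1-J))$ are at most $1$. So, along a further subsequence,
$$\big(S_n(AJ),\ S_n(A(1-J)),\ U_n(Q)\big)\to(T_1,T_0,U)\quad\text{in law}.$$
Put $T=T_0+T_1$. We have $ET_0^2\le1$, $ET_1^2\le1$, $0\le U\le1$ and $E[\psi(T)U]=\Lambda(F_r,\psi)$. By \eqref{P5}, Lemma 3.1(iii), (iv) and Step 2,
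\begin{gather}
Ee^{\ii tT_1+t^2U/2}=1,\label{P6}\\
Ee^{tT_1-t^2U/2}\le1,\qquad Ee^{tT_0-t^2(1-U)/2}\le1,\label{P7}\\
E[(\psi(T)+s)g(U)]\le\lambda(\psi+s),\label{P8}
\end{gather}
for all real $t,s$ and all Lipschitz $g:[0,1]\to[0,1]$.

The laws of $(T_1,T_0,U)$ obtained for different $r$ are tight. Relations \eqref{P6} and \eqref{P8} involve bounded continuous functions, and \eqref{P7} involves nonnegative continuous functions, so all three pass to weak limits. Letting $r\to\infty$ along a subsequence, we obtain a triple that satisfies \eqref{P6}--\eqref{P8} and
$$E[\psi(T)U]=\lambda(\psi).$$

For $s>0$, apply \eqref{P8} with $s$ and $g(u)=2u-u^2$, and again with $-s$ and $g(u)=u^2$. Adding the two inequalities gives
$$2\lambda(\psi)+2sE[U(1-U)]\le\lambda(\psi+s)+\lambda(\psi-s).$$
By differentiability, the right side is $2\lambda(\psi)+o(s)$. Hence $U\in\{0,1\}$ almost surely.

Now \eqref{P7} gives $E[e^{tT_1};U=0]\le1$ for all real $t$, so $T_1=0$ on $\{U=0\}$. In the same way, $T_0=0$ on $\{U=1\}$. Thus \eqref{P6} becomes
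$$(1-EU)+e^{t^2/2}E[e^{\ii tT}U]=1,$$
that is, $E[e^{\ii tT}U]=e^{-t^2/2}EU$ for all $t$. It follows that $\lambda(\psi)=E\psi(Z)\cdot EU$, which proves \eqref{P4}.

\medskip
\textbf{Step 4.} \emph{Identification of the limit.}

Let $F$ be a centred bounded distribution on $\R^d$. By (A1), take a spreadable member $\{(X_n,\eta_n,\varepsilon_n)\}$ of $\cI$ whose marginal is generated by the laws $\mu\otimes\rho\otimes\rho$. Here $\mu$ runs over the laws dominated by $F$, and $\rho$ is uniform on $\{-1,1\}$. We show that $\{X_n\}$ satisfies \eqref{L2}. Every law dominated by the distribution of $(X_1,\dots,X_n)$ extends, by the Hahn-Banach theorem, to one dominated by the distribution of the first $n$ triples. So we may let $\cP_n$ refer to the triples.

Fix a Lipschitz function $g$ on matrices with values in $[0,1]$. Fix $v\in\R^d$ so small that $y_i=\langle v,X_i\rangle$ satisfies $|y_i|\le1/2$, and put $w_i=\sqrt{1-y_i^2}$. For a set $B=\{i_1<\dots<i_{2k}\}$ define
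\begin{gather*}
A^B=\frac1{\sqrt k}\sum_{l=1}^k\big(y_{i_l}+w_{i_l}\eta_{i_l}\eta_{i_{k+l}}\big),\\
Q^B=g\Big(\frac1k\sum_{l=1}^kX_{i_l}X_{i_l}^T\Big),\qquad\varepsilon^B=\prod_{i\in B}\varepsilon_i.
\end{gather*}
The variables $y_i$, $\eta_i$, $w_i\eta_i$ and $y_iw_i\eta_i$ are centred, and
$$(y_i+w_i\eta_i\eta_j)^2=1+2(y_iw_i\eta_i)\eta_j.$$
By Lemma 3.1(i), $A^B$ and $(A^B)^2-1$ are therefore centred. Together with \eqref{P0}, this shows that $(A^B,Q^B,\varepsilon^B)$ has an admissible distribution.

Let $u\neq0$ be real, let $\zeta\in\{\pm1,\pm\ii\}$, and put
$$\psi(x)=\mathrm{Re}\big[\zeta(e^{\ii ux+u^2/2}-1)\big].$$
Then $\psi\in\mathcal T$ and $E\psi(Z)=0$, so $\lambda(\psi)\le0$ by Step 3. By (A2), Step 1 and Lemma 3.2,
\begin{equation}
\limsup_{m\to\infty}\ \sup_{B_1,\dots,B_m}\E\Big[\psi\Big(\frac1{\sqrt m}\sum_{j=1}^mA^{B_j}\Big)\frac1m\sum_{j=1}^mQ^{B_j}\Big]\le0,\label{P9}
\end{equation}
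where the sets $B_j$ are disjoint and of size $2k$.

Let $n=km$ and $P\in\cP_n$. Take the partition $B_1',\dots,B_m'$ of $\{1,\dots,n\}$ given by Lemma 3.3 for $g$ and $q(x)=xx^T$, and put $B_j=B_j'\cup(n+B_j')$. Then $m^{-1}\sum_jQ^{B_j}$ is within $C/\sqrt k$ of $g(V_n)$ in $L^1(P)$, and
$$\frac1{\sqrt m}\sum_{j=1}^mA^{B_j}=\langle v,S_n\rangle+\frac1{\sqrt n}\sum_{i=1}^nw_i\eta_i\eta_{n+i}.$$
Extend $P$ to $P'\in\cP_{2n}$ by Lemma 3.4. Under $P'$, given the first $n$ triples, the last term has at $u$ the characteristic function
$$\prod_{i=1}^n\cos\frac{uw_i}{\sqrt n}=\exp\Big(-\frac{u^2}2(1-v^TV_nv)\Big)+O(n^{-1}).$$
Put $t=uv$. From \eqref{P9} we obtain
$$\limsup_{n\to\infty}\ \sup_{P\in\cP_n}\mathrm{Re}\Big(\zeta E_P\Big[\big(e^{\ii\langle t,S_n\rangle+t^TV_nt/2}-1\big)g(V_n)\Big]\Big)\le\frac C{\sqrt k},$$
first along multiples of $k$ and then, by \eqref{L1}, along all $n$. The constant $C$ does not depend on $k$. Let $k\to\infty$ and use the four values of $\zeta$. Every $t\in\R^d$ has the form $uv$, so \eqref{L2} follows.

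By Lemma 3.5(ii), the member $\{X_n\}$ of $\cI_d$ satisfies \eqref{M1}. For any other member of $\cI_d$ with marginal $F$, assumption (a) gives the same upper limit, and Lemma 3.5(i) gives the matching lower limit. This proves (b). Note that the equality in \eqref{I3}, as opposed to ``$\le$'', was used only in Lemma 3.5(i). $\Box$

\head{Proof of Corollary 2.1.}Apply Lemma 3.6(i) with $Q=0$, $\sigma_0=\underline\sigma$ and $\sigma_1=\overline\sigma$. The variable $T$ there satisfies
$$ET^3=\frac{3\overline\sigma(\overline\sigma^2-\underline\sigma^2)}{2\sqrt2}\,E(Z_1)_+>0.$$
So, for large $R$, the $G$-normal law gives a positive value to the odd function $\tau_R^3\in C_{b,Lip}(\R)$. The right side of \eqref{M1} vanishes on odd functions. Hence (b) fails, and so does (a).

If all members of $\cI_1$ obeyed the $G$-normal central limit theorem, then (a) would hold. By (A1), one of them has $\underline\sigma^2<\overline\sigma^2$, which contradicts the first part. $\Box$

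\head{Proof of Theorem 2.2.}Suppose that the distribution of $X_1$ is not linear. Then $b=\E[X_1^2]>0$, and there is a Lipschitz function $q$ with values in $[0,1]$ that has different means under two laws in $\cP_1$. Apply Lemma 3.6(i) to $(X_1,q(X_1))$ with these two laws, so that $u_0\ne u_1$. Choose a Lipschitz $g:[0,1]\to[0,1]$ with $g(u_0)=0$ and $g(u_1)=1$. Then $g(u_J)=J$, $ET^2\le b$ and $E[TJ]=\sqrt{b/(4\pi)}$. The assumption, for the grouping $\{(X_n,q(X_n))\}$, gives
\begin{equation}
\lim_{n\to\infty}\E\big[\Psi_{R,L}\big(S_n,g(U_n(q))\big)\big]\ge E[\tau_R(T)J]\ge\sqrt{\frac b{4\pi}}-\frac bR.\label{P10}
\end{equation}

For a set $B$ of size $k$, put
$$Y^B=\frac1{\sqrt k}\sum_{i\in B}X_i,\qquad Q^B=g\Big(\frac1k\sum_{i\in B}q(X_i)\Big),$$
and let $F_k$ be the distribution of this pair. The variable $Y^B$ is centred. For consecutive groups, the normalized sums of the $Y^{B_j}$ form a subsequence of $\{S_n\}$. The two $G$-normal limits therefore coincide, and comparing their upper variances gives $\E[(Y^B)^2]=b$.

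By assumption, Lemma 3.2 applies to the pair $(Y^B,Q^B)$ with $\Phi=\Psi_{R,L}$ and $\gamma=\Gamma_{F_k}[\Psi_{R,L}]$. For $n=km$, take $P\in\cP_n$ attaining the expectation in \eqref{P10}, and take the partition given by Lemma 3.3. The function $\Psi_{R,L}$ is $(R+L)$-Lipschitz in its second argument. Using Lemma 3.6(ii), we obtain
$$\sqrt{\frac b{4\pi}}-\frac bR-\frac{C(R+L)}{\sqrt k}\le\Gamma_{F_k}[\Psi_{R,L}]\le\sqrt{b\theta}+\frac b{2\theta L}+\frac bR,$$
where $C$ depends only on $g$ and $q$. Let $k\to\infty$, then $R,L\to\infty$, and finally $\theta\downarrow0$. This gives $b=0$, a contradiction. $\Box$

\head{Proof of Theorem 2.3.}We verify \eqref{L2} by the leave-one-out argument familiar from Stein (1972). Fix $t$, $g$ and $P\in\cP_n$. Put $y_i=\langle t,X_i\rangle$, $S=\langle t,S_n\rangle$, $W=t^TV_nt$ and
$$H_u=e^{\ii uS+u^2W/2}g(V_n),\qquad0\le u\le1.$$
Let $H_u^{(i)}$ be the same expression with $X_i$ replaced by $0$. Uniformly in $i$ and $u$,
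$$H_u^{(i)}=H_u-\ii un^{-1/2}y_iH_u+O(n^{-1}).$$
Apply \eqref{M2} to the real and imaginary parts of $\pm H_u^{(i)}$. It gives $E_P[y_iH_u^{(i)}]=0$. Summing over $i$ and dividing by $\sqrt n$, we get
$$E_P[SH_u]=\ii uE_P[WH_u]+O(n^{-1/2}).$$
Hence, uniformly in $u$ and $P$,
$$\frac d{du}E_PH_u=E_P[(\ii S+uW)H_u]=O(n^{-1/2}).$$
Integration over $[0,1]$ gives \eqref{L2}, and Lemma 3.5(ii) gives \eqref{M1}. $\Box$

\begin{thebibliography}{99}

\bibitem{BF} Bloch V., Fritz T., 2026. Naturality characterizes product measures and relative product measures. arXiv preprint arXiv:2609.15909.

\bibitem{CWL} Chen Z.J., Wu P.Y., Li B.M., 2013. A strong law of large numbers for non-additive probabilities. International Journal of Approximate Reasoning, 54(3), 365-377.

\bibitem{CMZ} de Cooman G., Miranda E., Zaffalon M., 2011. Independent natural extension. Artificial Intelligence, 175, 1911-1950.

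\bibitem{Hu} Hu M.S., 2011. The independence under sublinear expectations. arXiv preprint arXiv:1107.0361.

\bibitem{HL} Hu M.S., Li X.J., 2014. Independence under the $G$-expectation framework. Journal of Theoretical Probability, 27, 1011-1020.

\bibitem{JP} Ji X.J., Peng S.G., 2020. Spatial and temporal white noises under sublinear $G$-expectation. Science China Mathematics, 63, 61-82.

\bibitem{LKY} Li Y., Kulperger R., Yu H., 2021. Semi-$G$-normal: a hybrid between normal and $G$-normal (full version). arXiv preprint arXiv:2104.04910.

\bibitem{Mc} McLeish D.L., 1974. Dependent central limit theorems and invariance principles. The Annals of Probability, 2(4), 620-628.

\bibitem{Mu} Muraki N., 2003. The five independences as natural products. Infinite Dimensional Analysis, Quantum Probability and Related Topics, 6(3), 337-371.

\bibitem{P08} Peng S.G., 2008. A new central limit theorem under sublinear expectations. arXiv preprint arXiv:0803.2656.

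\bibitem{P19} Peng S.G., 2019. Nonlinear Expectations and Stochastic Calculus under Uncertainty: with Robust CLT and $G$-Brownian Motion. Springer.

\bibitem{Ro} Rockafellar R.T., 1970. Convex Analysis. Princeton University Press.

\bibitem{Sp} Speicher R., 1997. On universal products. In: Free Probability Theory, Fields Institute Communications, 12, 257-266.

\bibitem{St} Stein C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, 2, 583-602.

\bibitem{WW} Wu Y., Wang X.J., 2023. The von Bahr-Esseen type inequality under sub-linear expectations and applications. arXiv preprint, December 2023.

\bibitem{Z} Zhang L.X., 2022. Strong limit theorems for extended independent random variables and extended negatively dependent random variables under sub-linear expectations. Acta Mathematica Scientia, 42B(2), 467-490.

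\end{thebibliography}
\end{document}
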